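# On the least bias of extreme expectile estimators with a distribution-free guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an expectile estimator *safe* if, for every integrable exchangeable sample, the next loss net of the estimate has at least the gain-loss ratio that the expectile level promises. We determine how far the bias of a safe estimator can be reduced at levels $\beta_n\to1$, given $n$ independent, integrable, heavy-tailed observations with tail index $\gamma\in(0,1)$.

If $n(1-\beta_n)\to0$, the least relative bias tends to $\gamma^{-\gamma}(1-\gamma)^{\gamma-1}-1$. Optimal safe estimators are then equivalent to the quantile in probability and to the Expected Shortfall in mean, while consistent safe estimators have a limiting relative bias of at least 100%. If $n(1-\beta_n)$ has a finite positive limit, the least bias has a positive limit, given by a linear programme on Poisson configurations. If $n(1-\beta_n)\to\infty$ it vanishes, and we find its exact equivalent for every $\gamma$, under a von Mises condition and a square-integrable left tail.

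Each bound is attained by a safe estimator that needs no knowledge of the tail parameters. In the last regime this holds under the same two conditions. In the first two it holds in the Hall–Welsh class, provided $-\log(1-\beta_n)=n^{o(1)}$.

**Keywords:** Backtesting, Bias reduction, Exchangeability, Expected Shortfall, Expectiles, Extrapolation, Heavy tails.

## 1 Introduction

Let $Y$ be an integrable loss and $\beta\in(1/2,1)$. The $\beta$th expectile $\xi_\beta$ of $Y$ (Newey and Powell, 1987) is the unique solution of
$$\mathbb E\,\psi(Y-\xi_\beta)=0,\qquad \psi(u)=\lambda u_+-u_-,\qquad \lambda=\frac{\beta}{1-\beta},\tag{1}$$
where $u_\pm=\max(\pm u,0)$. It is the capital for which the expected surplus is $\lambda$ times the expected deficit. Expectiles are the only law-invariant, coherent and elicitable risk measures (Bellini et al., 2014; Ziegel, 2016), and (1) underlies their calibration backtest (Nolde and Ziegel, 2017). In practice the capital is an estimate $T=T(Y_1,\dots,Y_n)$. The one-sided, unconditional form of the backtest then asks whether
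$$\mathbb E\,\psi(Y_{n+1}-T)\le0.\tag{2}$$

Extreme expectiles of heavy-tailed distributions are estimated by extrapolation (Daouia et al., 2018). Girard et al. (2022) point out that the bias of these estimators is an obstacle to their use, and they reduce it automatically in the Hall–Welsh class. Daouia et al. (2024) add corrected confidence intervals. These results are asymptotic and depend on the tail model. They do not give (2), which is the property that motivates the use of expectiles.

We ask how much bias reduction is compatible with (2). An estimator is called safe if it satisfies (2) for all exchangeable data, whether or not the tail model is correct. For quantiles, no finite estimator has the analogous property once $(n+1)(1-\beta)<1$, because the new observation may be the largest by an arbitrary margin. For expectiles, safe estimators are easy to write down at every level. The difficulty is to find the least biased one.

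We solve this problem asymptotically in three steps.

1. For every integrable distribution, we compare the least mean of a safe estimator with the Expected Shortfall. The two bounds meet beyond the range of the sample.
2. For heavy tails, we find the least bias in each regime of $n(1-\beta_n)$. It vanishes if and only if $n(1-\beta_n)\to\infty$. At the extreme levels for which extrapolation is designed, no estimator is therefore both safe and asymptotically unbiased in mean.
3. We construct safe estimators that attain the least bias. At intermediate levels, the optimal correction uses the expectile-based tail index estimator studied by Girard et al. (2022).

Section 2 sets up the framework and reviews earlier work. Section 3 contains the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 State of the art on bias and out-of-sample guarantees

Unless stated otherwise, expectations refer to independent copies $Y_1,Y_2,\dots$ of $Y$. We write $F$ for its distribution function, $\overline F=1-F$, $\mu=\mathbb EY$, $q_u$ for its left-continuous quantiles and $\Pi(t)=\mathbb E(Y-t)_+$. We abbreviate $\xi=\xi_\beta$ and put
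$$c_n=n/\lambda,$$
so that $c_n\sim n(1-\beta)$ when $\beta=\beta_n\to1$. Three conditions will be used.

- $\mathcal R(\gamma)$: $\mathbb E|Y|<\infty$ and $\overline F$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1$.
- $\mathcal V(\gamma)$: $\mathcal R(\gamma)$ holds, $\mathbb EY_-^2<\infty$, and $F$ has a density $f$ near infinity with $tf(t)/\overline F(t)\to1/\gamma$.
- $\mathcal H(\gamma)$: $\mathcal R(\gamma)$ holds and $q_{1-1/t}=Ct^\gamma(1+O(t^\rho))$ for some $C>0$ and $\rho<0$.

The last one is a weak form of the condition of Hall and Welsh (1985), under which Girard et al. (2022) work.

**Intermediate level.** When $c_n\to\infty$, one may use the sample expectile $\widehat\xi$, which solves the empirical version of (1). Under $\mathcal R(\gamma)$ one has $\overline F(\xi_\beta)/(1-\beta)\to\gamma^{-1}-1$ (Bellini et al., 2014). This leads to the asymptotic proportionality estimator
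$$\widehat\gamma^{\mathrm E}=\big(1+\widehat{\overline F}(\widehat\xi\,)/(1-\beta)\big)^{-1},$$
where $\widehat{\overline F}$ is the empirical survival function.

**Extreme level.** When $c_n$ is bounded, one extrapolates. From a sample of size $m$, take $k=\lfloor\sqrt m\rfloor$ and the order statistics $\widetilde Y_{i,m}$ of the $\max(Y_i,1)$. The estimators of Hill (1975) and Weissman (1978) are
$$\widehat\gamma^{\mathrm H}=\frac1k\sum_{i=1}^k\log\frac{\widetilde Y_{m-i+1,m}}{\widetilde Y_{m-k,m}},\qquad \widehat q(u)=\widetilde Y_{m-k,m}\Big(\frac{k}{mu}\Big)^{\widehat\gamma^{\mathrm H}}.$$
The second one estimates $q_{1-u}$. This simple choice of $k$ is enough for our purposes.

**Out-of-sample guarantees.** Inequality (2) says that $T$ leaves no residual estimation risk in the sense of Bignozzi and Tsanakas (2016). Equality is the risk-unbiasedness of Pitera and Schmidt (2018), who obtain it in parametric models and give bootstrap corrections for heavy tails (Pitera and Schmidt, 2022).

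Guarantees under exchangeability come from conformal prediction (Vovk et al., 2005). They extend to bounded monotone losses (Angelopoulos et al., 2024) and to optimised certainty equivalents of such losses (Yeh et al., 2025). The preprint arXiv:2612.14483 studies which risk functionals can be controlled in this way. Angelopoulos (2026) uses leave-one-out stability and covers first-order conditions of smooth convex losses, with a correction that depends on population moments. Our Lemma 1(i) is the leave-one-out criterion of this literature; see Lemma 3.1 of Bai and Ramdas (2026). To our knowledge, the least bias compatible with (2) has not been determined before.

## 3 The least bias of a safe estimator

### 3.1 Rationale and a bound for all distributions

**Definition.** A Borel function $T:\mathbb R^n\to(-\infty,\infty]$ is *safe* at level $\beta$ if (2) holds for every exchangeable vector $(Y_1,\dots,Y_{n+1})$ for which $Y_1$ and $T$ are integrable. The *least mean* and the *least relative bias* at $F$ are
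$$V_{n,\beta}(F)=\inf\{\mathbb ET:\ T\text{ safe and integrable}\},\qquad \mathcal B_n=V_{n,\beta}(F)/\xi_\beta-1 .$$

The infimum allows $T$ to be tailored to $F$ and to take the value $+\infty$. Both freedoms only strengthen the lower bounds, and the estimators of Section 3.4 use neither. Jensen's inequality gives $V_{n,\beta}(F)\ge\xi_\beta$.

Any estimator can be made safe by adding its leave-one-out backtesting deficit. Write $Y_{-i}$ for the sample without $Y_i$.

**Proposition 1.** *Let the pilot $G$ be a real-valued symmetric Borel function of $n-1$ observations. Then*
$$T[G]=G(Y_{-n})+L_+,\qquad L=\frac1n\sum_{i=1}^n\psi\big(Y_i-G(Y_{-i})\big),$$
*is safe. For independent data and integrable $G$,*
$$\mathbb E\,T[G]\le\mathbb EG+\lambda\,\mathbb E\,\Pi(G).\tag{3}$$

Over constant pilots, the minimum of (3) is the Expected Shortfall at level $1-1/\lambda$ (Rockafellar and Uryasev, 2002):
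$$S_\beta=\min_t\{t+\lambda\Pi(t)\}=\lambda\int_{1-1/\lambda}^1q_u\,du.$$
Beyond the range of the sample, no safe estimator does appreciably better.

**Theorem 1.** *For every integrable $F$, every $n\ge1$ and every $\beta\in(1/2,1)$,*
$$\mu+(1-1/\lambda)^n(S_\beta-\mu)\le V_{n,\beta}(F)\le S_\beta .$$

### 3.2 The least bias under heavy tails

Each regime has its own limiting object. The first is the constant
$$\kappa(\gamma,0)=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}.$$

For $c,\varepsilon>0$, let $\eta_\varepsilon$ be a Poisson process on $(\varepsilon,\infty)$ whose mean number of points above $x\ge\varepsilon$ is $c(\gamma^{-1}-1)x^{-1/\gamma}$. Let $\kappa_\varepsilon(\gamma,c)$ be the infimum of $\mathbb E\,t(\eta_\varepsilon)$ over the $[0,\infty]$-valued Borel functions $t$ of a finite configuration of positive points such that
$$c\,t(\eta)\ge\sum_{x\in\eta}\big(x-t(\eta-\delta_x)\big)_+\quad\text{for every }\eta.\tag{4}$$

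Finally, let $s:\mathbb R\to(0,\infty)$ be the inverse of $x\mapsto x-x^{1-1/\gamma}$, and put
$$\phi(u)=s(u)-1-\gamma u,\qquad b_n=n\,\mathbb E\,\phi\Big(\frac{\psi(Y-\xi)}{n\xi}\Big).$$

**Theorem 2.** *Assume $\mathcal R(\gamma)$ and let $\beta=\beta_n\to1$.*

*(i) If $c_n\to0$, then $\mathcal B_n\to\kappa(\gamma,0)-1$.*

*(ii) If $c_n\to c\in(0,\infty)$, then $\kappa(\gamma,c)=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon(\gamma,c)$ exists and $\mathcal B_n\to\kappa(\gamma,c)-1$. Moreover*
$$1<\kappa(\gamma,c)<\kappa(\gamma,0),\qquad\lim_{c\to0}\kappa(\gamma,c)=\kappa(\gamma,0),\qquad\lim_{c\to\infty}\kappa(\gamma,c)=1 .$$

*(iii) If $c_n\to\infty$, then $\mathcal B_n\to0$. If in addition $\mathcal V(\gamma)$ holds, then $\mathcal B_n\sim b_n$. In particular, with $\mathrm B$ the Beta function,*
$$\mathcal B_n\sim\begin{cases}\dfrac{\gamma^2(1-\gamma)}{(1-2\gamma)\,c_n}&\text{if }\gamma<1/2,\\[3mm] \gamma(1-\gamma)\,\mathrm B(1-\gamma,\,2-1/\gamma)\;n\overline F(c_n\xi)&\text{if }\gamma>1/2.\end{cases}$$

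The constant $\kappa(\gamma,0)$ is the exponential of the binary entropy of $\gamma$. The least bias in (i) is about 38%, 65%, 84% and 96% for $\gamma=0.1$, $0.2$, $0.3$ and $0.4$. It peaks at 100% when $\gamma=1/2$.

### 3.3 Consistency and bias beyond the sample

When $c_n\to0$, the typical value of a safe estimator forces a lower bound on its mean. The same bound holds when (2) is required only for independent data, provided the estimator does not react excessively to the sample. Let $M$ be the maximum of $1$ and of the observations at hand, and consider the condition
$$0\le T_n\le\Lambda_nM\quad\text{for constants }\Lambda_n\text{ with }\Lambda_nc_n^2\to0.\tag{5}$$
Put $h(x)=x+x^{1-1/\gamma}$ for $x>0$, and $h(x)=\infty$ otherwise.

**Theorem 3.** *Assume $\mathcal R(\gamma)$ and $c_n\to0$. Suppose either that $T_n$ is safe and integrable, or that it satisfies (5) and satisfies (2) for independent samples from every integrable distribution.*

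*(i) If $T_n/\xi$ converges in distribution to $\Xi$, then $\liminf\mathbb ET_n/\xi\ge\mathbb Eh(\Xi)$. In particular, if $T_n/\xi\to1$ in probability, then $\liminf\mathbb ET_n/\xi\ge2$.*

*(ii) One always has $\liminf\mathbb ET_n/\xi\ge\kappa(\gamma,0)$. If $\mathbb ET_n/\xi\to\kappa(\gamma,0)$, then $T_n/q_{\beta_n}\to1$ in probability.*

A least biased safe estimator of such an expectile is thus a consistent estimator of the quantile. It is consistent for the expectile only when $\gamma=1/2$.

### 3.4 Automatic estimators attaining the least bias

**Beyond the sample.** For $c_n\le1$, let $\langle x\rangle$ be the projection of $x$ onto $[M,M/c_n]$. Write $\widehat q=\widehat q(1/\lambda)$. The first pilot is
$$G^{\mathrm Q}=\langle\widehat q\,\rangle .$$
Next let $\check\xi$ be any symmetric expectile estimator, for instance a bias-reduced one of Girard et al. (2022). Project it onto
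$$\big[\,\widehat q/2,\ 2\widehat q/\max(1-\widehat\gamma^{\mathrm H},1/n)\,\big]$$
and apply $\langle\cdot\rangle$. Call the result $G^{\mathrm X}$. Each pilot is computed from the $n-1$ observations passed to it.

**Inside the sample.** With $\overline Y$ the sample mean, the pilot is
$$G^{\mathrm I}=\widehat\xi+\frac{(\widehat\gamma^{\mathrm E})^2}{c_n}\,(\widehat\xi-\overline Y).$$
The estimator $\widehat\gamma^{\mathrm E}$ enters because $\widehat\gamma^{\mathrm E}/c_n$ is asymptotically the leverage of an exceedance on the sample expectile.

**At the edge of the sample.** Compute $\widehat q(\cdot)$ from the first $m=\lceil n/\log n\rceil$ observations. Put $n'=n-m$, $J=\lceil\log n\rceil$ and $\widehat y_j=\widehat q(j/(J\lambda))$ for $1\le j\le J^2$. Define a rounding map by $\pi(y)=\widehat y_j$ if $\widehat y_{j+1}<y\le\widehat y_j$ for some $j<J^2$, and $\pi(y)=0$ otherwise.

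Let $\widehat P$ give mass $(1+J^{-2})/(J\lambda)$ to each $\widehat y_j$ with $j<J^2$, and the remaining mass to $0$. This is a probability distribution for large $n$. Consider the symmetric functions of $n'$ points of its support, with values in $[0,n\lambda\widehat y_1]$, that satisfy
$$\sum_{i=1}^{n'+1}\psi\big(y_i-T(y_{-i})\big)\le0$$
for all $y_1,\dots,y_{n'+1}$ in the support. Let $T^\circ$ minimise the mean under $\widehat P$ among them, with ties broken lexicographically. This is a finite linear programme. Set
$$T^{\mathrm C}=T^\circ\big(\pi(Y_{m+1}),\dots,\pi(Y_n)\big)+\widehat y_{J^2}+\frac\lambda{n'}\sum_{i=m+1}^nY_i\mathbf 1\{Y_i>\widehat y_1\}.$$

**Theorem 4.** *The estimators $T[G^{\mathrm Q}]$, $T[G^{\mathrm X}]$, $T^{\mathrm C}$ and $T[G^{\mathrm I}]$ are safe. Let $\beta_n\to1$.*

*(i) Assume $\mathcal H(\gamma)$, $c_n\to0$ and $\log\lambda=n^{o(1)}$. Then $\mathbb E\,T[G^{\mathrm Q}]/\xi\to\kappa(\gamma,0)$. If $\check\xi/\xi\to1$ in probability, then*
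$$\mathbb P\big(T[G^{\mathrm X}]=\check\xi(Y_{-n})\big)\to1\quad\text{and}\quad\mathbb E\,T[G^{\mathrm X}]/\xi\to2 .$$
*Both estimators satisfy (5) with $\Lambda_n=2/c_n$.*

*(ii) Assume $\mathcal H(\gamma)$ and $c_n\to c\in(0,\infty)$. Then $\mathbb E\,T^{\mathrm C}/\xi\to\kappa(\gamma,c)$.*

*(iii) Assume $\mathcal V(\gamma)$ and $c_n\to\infty$. Then $\mathbb E\,T[G^{\mathrm I}]/\xi-1\sim b_n$.*

In each regime, an estimator that knows nothing about $F$ therefore matches the best safe estimator tailored to $F$. Under the conditions of (i), any consistent estimator can also be made safe while keeping its limiting distribution, and with the least bias that Theorem 3 permits.

## 4 Discussion

**Time series.** Beyond the sample, a guarantee for all stationary sequences costs no further bias. Let $G_t$ be the pilot $G^{\mathrm Q}$ computed from the $m=\lfloor n/2\rfloor$ observations before time $t$, and take
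$$T=G_{n+1}+\Big[\frac1{n-m}\sum_{t=m+1}^n\psi(Y_t-G_t)\Big]_+ .$$
For a strictly stationary integrable sequence, $\mathbb E\psi(Y_t-G_t)$ does not depend on $t$. The computation in the proof of Proposition 1 then gives (2), with no mixing condition. For independent data (3) still holds, so $\mathbb ET/\xi\to\kappa(\gamma,0)$ under the conditions of Theorem 4(i).

**Independence alone.** If (2) is required only for independent data, a restriction such as (5) is needed. Suppose $Y\ge0$ and put $g(y)=1+\psi(y_+-\xi)/\xi\ge0$. Since $x-1\le x^n/n$ for $x\ge0$, the estimator $\xi+(\xi/n)\prod_ig(Y_i)$ satisfies (2) for all integrable i.i.d. samples. Its relative bias at $F$ is $1/n$, but it responds to several large losses by multiplying them together.

**Meaning of the bias.** The bias here is the bias in mean. When $c_n\to0$ it can be carried by an event of vanishing probability, so there is no conflict with the limit theorems of Girard et al. (2022). The extra capital is held after a large loss has been observed, and (2) is a guarantee on average rather than given the sample. We have no closed form for $\kappa(\gamma,c)$ when $0<c<\infty$, and $T^{\mathrm C}$ is meant to prove attainability rather than for routine use.

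## Appendix: Mathematical proofs

We write $Y_i=q_{1-U_i}$ with independent uniform $U_i$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The letter $K$ denotes positive constants that do not depend on $n$.

The function $\psi(u)=\max(u,\lambda u)$ is increasing and sublinear, and $\psi(u-d)\le\psi(u)-d$ for $d\ge0$. Put $w=1+(\lambda-1)\overline F$ and
$$\Psi(t)=\mathbb E\psi(Y-t)=\mu-t+(\lambda-1)\Pi(t)=-\int_\xi^tw .$$

Under $\mathcal R(\gamma)$, set $a=1/\gamma$ and $x_0=(a-1)^\gamma$. Karamata's theorem gives $\Pi(t)\sim t\overline F(t)/(a-1)$. Together with $\Psi(\xi)=0$ this yields, locally uniformly in $x>0$ as $\beta\to1$,
$$\lambda\overline F(x\xi)\to(a-1)x^{-a},\qquad\frac{\lambda\Pi(x\xi)}{\xi}\to x^{1-a},\qquad\frac{q_{1-x/\lambda}}{\xi}\to x_0x^{-\gamma}.\tag{6}$$
The function $h$ has its unique minimum at $x_0$, and $h(x_0)=x_0/(1-\gamma)=\kappa(\gamma,0)$. For Karamata's theorem and Potter's bounds, see Appendix B of de Haan and Ferreira (2006).

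### A.1 Finite-sample results

**Lemma 1.** *(i) $T$ is safe if and only if, for every $y\in\mathbb R^{n+1}$,*
$$\sum_\sigma\psi\big(y_{\sigma(n+1)}-T(y_{\sigma(1)},\dots,y_{\sigma(n)})\big)\le0,$$
*where $\sigma$ runs over all permutations and $\psi(-\infty)=-\infty$. For symmetric $T$ this reads*
$$\sum_{i=1}^{n+1}\psi\big(y_i-T(y_{-i})\big)\le0.\tag{7}$$
*Symmetrising or increasing a safe estimator keeps it safe.*

*Let now $T$ be safe and integrable.*

*(ii) For every bounded symmetric $\ell=\ell(U_1,\dots,U_{n+1})\ge0$, one has $\mathbb E[\ell\,\psi(Y_{n+1}-T)]\le0$. In particular, for Borel $A\subset(0,1)$ and $H=\{U_1,\dots,U_n\notin A\}$,*
$$\mathbb E[\Psi(T);H^c]+\mathbb E[\psi(Y_{n+1}-T);H,\ U_{n+1}\in A]\le0.\tag{8}$$

*(iii) For every $y\le\mu$, one has $\mathbb E(T-y)_+\le(\mathbb ET-y)/(1-1/\lambda)$.*

*Proof.* For necessity in (i), apply (2) to a uniformly random permutation of $y$. There is nothing to prove if one of the values of $T$ is infinite. Sufficiency follows by integrating the inequality. The last assertion uses the convexity and monotonicity of $\psi$.

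For (ii), multiply the inequality by $\ell$ before integrating. To obtain (8), let $\ell$ indicate that some $U_i$, $i\le n+1$, lies in $A$.

For (iii), Jensen's inequality gives $0\ge\mathbb E\Psi(T)\ge\mathbb E\psi(y-T)$. Hence $\lambda\mathbb E(T-y)_-\le\mathbb E(T-y)_+$. □

*Proof of Proposition 1.* By Lemma 1(i) it suffices to treat a random permutation of a fixed vector, for which all variables are bounded. By exchangeability,
$$\mathbb E\psi(Y_{n+1}-T[G])\le\mathbb E\psi(Y_{n+1}-G(Y_{-n}))-\mathbb EL_+=\mathbb EL-\mathbb EL_+\le0 .$$
Inequality (3) follows from $\psi(u)\le\lambda u_+$. □

In particular $(\lambda/n)\sum_i(y_i)_+$ is safe, since it is at least $T[0]$.

*Proof of Theorem 1.* The upper bound is (3) with the best constant pilot. For the lower bound, take $A=(0,1/\lambda)$ in (8). Use $\Psi(T)\ge\mu-T$ in the first term and $\psi(u)\ge\lambda u$ in the second. This gives
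$$0\ge\mu\,\mathbb P(H^c)-\mathbb E[T;H^c]+S_\beta\,\mathbb P(H)-\mathbb E[T;H],$$
and $\mathbb P(H)=(1-1/\lambda)^n$. □

Write $V(X)$ for the least mean at the law of an integrable variable $X$. It is positively homogeneous, by rescaling estimators. By Theorem 1, $V(x)=x$ for constants and $V(X)\le\lambda\mathbb EX$ for $X\ge0$.

**Lemma 2.** *If $X,X',X''$ are integrable and $X\le\mathbb E[X'+X''\mid X]$, then $V(X)\le V(X')+V(X'')$.*

*Proof.* Let $T'$ and $T''$ be symmetric, safe, and integrable under the laws of $X'$ and $X''$ respectively. Let $\mathsf K_x$ be the conditional law of $(X',X'')$ given $X=x$. Call $x$ good if $\mathsf K_x$ has finite means and $x\le\int(x'+x'')\,d\mathsf K_x$. Define
$$T(x_1,\dots,x_n)=\int\big(T'(x_1',\dots,x_n')+T''(x_1'',\dots,x_n'')\big)\prod_id\mathsf K_{x_i}$$
when all $x_i$ are good and both terms are integrable. Set $T=\infty$ otherwise. The latter case has probability zero, so $\mathbb ET=\mathbb ET'+\mathbb ET''$.

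Let $x\in\mathbb R^{n+1}$ have all $T(x_{-i})$ finite. By monotonicity, Jensen's inequality and sublinearity,
$$\psi(x_i-T(x_{-i}))\le\int\big\{\psi(x_i'-T'(x_{-i}'))+\psi(x_i''-T''(x_{-i}''))\big\}\prod_jd\mathsf K_{x_j}.$$
Summing over $i$ gives (7). □

### A.2 Beyond the sample

*Proof of Theorem 2(i).* By (6), $S_\beta/\xi=\{q_{1-1/\lambda}+\lambda\Pi(q_{1-1/\lambda})\}/\xi\to h(x_0)$. Also $\mu/\xi\to0$ and $(1-1/\lambda)^n\ge1-c_n\to1$. Apply Theorem 1. □

*Proof of Theorem 3.* Passing to subsequences, we may assume $\mathbb ET_n=O(\xi)$. Fix $\varepsilon\in(0,x_0)$ and put $u=\varepsilon\xi$. Let $N$ count the $Y_i>u$ with $i\le n$, and let $H=\{N=0\}$. By (6), $n\overline F(u)=O(c_n)$, so $\mathbb P(H)\to1$. We first show that
$$\mathbb E[T_n;H^c]\ge\mathbb E[\psi(Y_{n+1}-T_n);H,\ Y_{n+1}>u]-o(\xi).\tag{9}$$
For safe $T_n$, this follows from (8) and $\Psi(T_n)\ge\mu-T_n$.

In the other case, fix $\tau>1$. Apply (2) to the law with density $\tau^{\mathbf 1\{y>u\}}/z$ with respect to $F$, where $z=1+(\tau-1)\overline F(u)$. Its mean is bounded and $z^{n+1}\to1$. Hence
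$$(1-o(1))\,\tau\lambda\,\mathbb E[(Y_{n+1}-T_n)_+;H,\ Y_{n+1}>u]\le\mathbb E[T_n\tau^N]+O(1).$$
By (5),
$$\mathbb E[T_n\tau^N;N\ge2]\le\Lambda_nn^2\tau^2z^n\,\mathbb E[Y;Y>u]\,\overline F(u)=O(\Lambda_nc_n^2\xi)=o(\xi).$$
Thus $\mathbb E[T_n\tau^N]\le\mathbb ET_n+\tau\mathbb E[T_n;H^c]+o(\xi)$. Divide by $\tau$. Since $\tau$ is arbitrary and $\mathbb ET_n=O(\xi)$, we obtain (9).

It follows that
$$\mathbb ET_n/\xi\ge\mathbb E[h_n(T_n/\xi);H]-o(1),\qquad h_n(x)=x+\mathbb E[\psi(Y/\xi-x);Y>u].$$
For $x\ge0$ we have $h_n(x)\ge xF(u)$. For $x<0$ we have $h_n(x)\ge|x|(\lambda\overline F(u)-1)$. As $\varepsilon<x_0$, (6) shows that $h_n\ge0$ for large $n$. It also shows that $h_n$ converges locally uniformly to
$$h^\varepsilon(x)=x+\int_\varepsilon^\infty(v-x)_+\,a(a-1)v^{-a-1}\,dv .$$
Fatou's lemma gives $\liminf\mathbb ET_n/\xi\ge\mathbb Eh^\varepsilon(\Xi)$. Since $h^\varepsilon\uparrow h$ as $\varepsilon\downarrow0$, part (i) follows.

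For (ii), $T_n/\xi$ is bounded in $L^1$, by Lemma 1(iii) or by nonnegativity. It is therefore tight. Apply (i) to its subsequential limits, and recall that $h$ has its unique minimum at $x_0=\lim q_{\beta_n}/\xi$. □

The upper bounds need exponential moments for the Weissman estimator.

**Lemma 3.** *Under $\mathcal H(\gamma)$ there is $\delta>0$ such that, as $m\to\infty$ and uniformly in $u\in[e^{-m^\delta},k/m]$,*
$$\mathbb E\exp\Big(m^\delta\Big\{|\widehat\gamma^{\mathrm H}-\gamma|+\Big|\log\frac{\widehat q(u)}{q_{1-u}}\Big|\Big\}\Big)=O(1).$$

*Proof.* Let $r=\min(-\rho,1)$ and $\delta=r/10$. For all $v\in(0,1)$,
$$|\log\max(q_{1-v},1)-\log C+\gamma\log v|\le Kv^r .$$
Put $D=mU_{k+1,m}/k$. By Rényi's representation, $\overline E=k^{-1}\sum_{i\le k}\log(U_{k+1,m}/U_{i,m})$ is distributed as a mean of $k$ independent standard exponential variables. The expression in braces is at most
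$$\gamma|\log D|+Km^\delta\big\{|\overline E-1|+(k/m)^r(1+D)\big\}.$$

The Beta law of $U_{k+1,m}$ gives $\mathbb ED^j\le(1+j/k)^j$ for integers $j\ge1$, and $\mathbb ED^{-j}\le(1-j/k)^{-j}$ for $j<k$. These bounds stay bounded when $j=o(\sqrt k)$. The first also shows that $\mathbb Ee^D=O(1)$. Likewise $\mathbb Ee^{j|\overline E-1|}=O(1)$ for $j=o(\sqrt k)$. Since $m^{2\delta}=o(\sqrt k)$ and $m^{2\delta}(k/m)^r\to0$, Hölder's inequality completes the proof. □

*Proof of Theorem 4(i).* Safety is Proposition 1. Let $G=\langle G_0\rangle$ be either pilot. Put $x=x_0$ for $G^{\mathrm Q}$ and $x=1$ for $G^{\mathrm X}$.

By Lemma 3, all positive and negative moments of $G_0/\xi$ are eventually bounded. Since $x_0/2<1<2x_0/(1-\gamma)$, the first projection of $\check\xi$ is inactive with probability tending to one. In both cases $G_0/\xi\to x$ in probability.

Under $\mathcal H(\gamma)$ we have $\xi^a\asymp\lambda$ and $M^{-a}\le K\min_iU_i$. Hence $\mathbb E(c_n\xi/M)^a=O(c_n^{a-1})\to0$. Also $\mathbb EM\le\varepsilon\xi+n\Pi(\varepsilon\xi)$ for each $\varepsilon>0$ and large $n$, so $\mathbb EM=o(\xi)$. It follows that $\mathbb P(G=G_0)\to1$, that $G/\xi$ is uniformly integrable, and that $\mathbb E(\xi/G)^a=O(1)$.

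As $G\ge1$, we have $\lambda\Pi(G)/\xi\le K(\xi/G)^{a-1}$, which is uniformly integrable. By (3) and (6),
$$\limsup\mathbb E\,T[G]/\xi\le h(x).$$
Moreover $\mathbb P(L>0)\le n\,\mathbb E\overline F(G)=O(c_n)\to0$. Thus $T[G]=G_0(Y_{-n})$ with probability tending to one, and Theorem 3(i) gives the matching lower bound.

Finally, $G\le M/c_n$. Each pilot value is at least the maximum of its own sample, so at most one term of $L$ is positive. Hence $L_+\le M/c_n$, which proves (5). □

### A.3 At the edge of the sample

*Proof of Theorem 2(ii).* **Step 1: reduction to a Pareto tail.** Fix $\varepsilon>0$. Let $Y=q_{1-U}$, and set
$$A=\{x_0(\lambda U)^{-\gamma}>\varepsilon\},\qquad Y^\varepsilon=x_0(\lambda U)^{-\gamma}\mathbf 1_A,\qquad D=|Y/\xi-Y^\varepsilon|\mathbf 1_A .$$
By (6) and Potter's bounds, $V(D)\le\lambda\mathbb ED\to0$. Also $Y/\xi\le Y^\varepsilon+D+\varepsilon+o(1)$, with a deterministic $o(1)$.

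In the other direction, let $Y'=Y\mathbf 1_A+\mathbb E[Y\mid A^c]\mathbf 1_{A^c}$. Then $Y'=\mathbb E[Y\mid Y']$ and $Y^\varepsilon\le Y'/\xi+D+o(1)$. Lemma 2 gives
$$V(Y^\varepsilon)-o(1)\le V(Y)/\xi\le V(Y^\varepsilon)+\varepsilon+o(1).\tag{10}$$

**Step 2: $V(Y^\varepsilon)\to\kappa_\varepsilon(\gamma,c)$.** For a vector $y$, let $\eta$ be the configuration of its positive entries, $N$ their number and $\Sigma$ their sum. For an $n$-sample of $Y^\varepsilon$, the number $N$ is binomial. Given $N$, the points have the same law as those of $\eta_\varepsilon$.

Fix an integer $N_0\ge1$. The density of the law of $\eta$ with respect to that of $\eta_\varepsilon$ tends to $1$ uniformly on $\{N\le N_0\}$. In both models, $\mathbb E[\Sigma;N\ge N_0]\to0$ as $N_0\to\infty$, uniformly in $n$. Put
$$\theta_n=\max\Big(\frac{\lambda c}{n+1-N_0},\ \frac{n+1}{\lambda c}\Big),$$
so that $1\le\theta_n\to1$.

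Given $t$ satisfying (4), define
$$T(y)=\theta_nt(\eta)\mathbf 1\{N\le N_0\}+(\lambda/n)\,\Sigma\,\mathbf 1\{N\ge N_0\}.$$
If $y\in\mathbb R^{n+1}$ has $N\le N_0$ positive entries, the sum in (7) is at most $\{\lambda c-(n+1-N)\theta_n\}t(\eta)\le0$, or is $-\infty$ when $t(\eta)=\infty$. If $N>N_0$, each $T(y_{-i})$ is at least the value of the safe estimator $(\lambda/n)\Sigma$. So $T$ is safe. Letting $n\to\infty$ and then $N_0\to\infty$ gives $\limsup V(Y^\varepsilon)\le\mathbb Et(\eta_\varepsilon)$.

Conversely, by Lemma 1(i) and (iii) there is a symmetric safe $T\ge0$ with $\mathbb ET\le V(Y^\varepsilon)+o(1)$. For $N\le N_0$, let $t_0(\eta)$ be its value at $\eta$ padded with zeros. Inequality (7) implies
$$\lambda\sum_{x\in\eta}\big(x-t_0(\eta-\delta_x)\big)_+\le(n+1)t_0(\eta)+\sum_{x\in\eta}t_0(\eta-\delta_x).$$
Hence (4) is satisfied by
$$t(\eta)=\theta_nt_0(\eta)+\frac1{\lambda c}\sum_{x\in\eta}t_0(\eta-\delta_x)\quad(N\le N_0),\qquad t(\eta)=\Sigma/c\quad(N>N_0).$$
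In the Poisson model, $\mathbb E[\sum_xt_0(\eta-\delta_x);N\le N_0]=\mathbb EN\cdot\mathbb E[t_0(\eta);N<N_0]$. Therefore
$$\kappa_\varepsilon(\gamma,c)\le(1+o(1))\,\mathbb ET+\mathbb E[\Sigma/c;N>N_0].$$
Let $n\to\infty$ and then $N_0\to\infty$ to complete Step 2.

By (10), all limit points of $V(Y)/\xi$ lie in $[\kappa_\varepsilon,\kappa_\varepsilon+\varepsilon]$, for every $\varepsilon$. So $V(Y)/\xi$ converges, and its limit is $\lim_{\varepsilon\downarrow0}\kappa_\varepsilon$.

**Step 3: properties of the limit.** For $x>0$ let $\Sigma_x=c^{-1}\sum_{v\in\eta}(v-x)_+$. The function $\max(x,\Sigma_x)$ satisfies (4). For $\varepsilon\le x$, the law of $\Sigma_x$ does not depend on $\varepsilon$ and has mean $x^{1-a}$. Taking $x=x_0$ gives
$$\kappa(\gamma,c)\le h(x_0)-\mathbb E\min(x_0,\Sigma_{x_0})<\kappa(\gamma,0).$$
Taking $x=1$ and using the law of large numbers in $L^1$ gives $\kappa(\gamma,c)\to1$ as $c\to\infty$. Theorem 1 gives $\kappa(\gamma,c)\ge e^{-c}\kappa(\gamma,0)$, and hence the limit as $c\to0$.

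It remains to exclude $\kappa(\gamma,c)=1$. Suppose that safe estimators $T$ have $\mathbb ET/\xi\to1$. The function $x\mapsto\Psi(x\xi)/\xi+w(\xi)(x-1)$ is convex, nonnegative and zero at $1$. By (6), its limit is positive at every other $x>0$. By (2), its mean at $T/\xi$ tends to $0$. Hence $\mathbb E|T-\xi|=o(\xi)$.

Apply (8) with $A=(0,\overline F(\xi))$. Using $\Psi(T)\ge-w(\xi)|T-\xi|$ and $\psi(u)\ge\lambda u$, we get
$$\mathbb P(H)\,\lambda\Pi(\xi)\le\big(w(\xi)+\lambda\overline F(\xi)\big)\mathbb E|T-\xi|=o(\xi).$$
The left-hand side is equivalent to $e^{-c(a-1)}\xi$, a contradiction. □

*Proof of Theorem 4(ii).* Given the first $m$ entries of a randomly permuted vector, the others remain exchangeable. For every $y$,
$$y\le\pi(y)+\widehat y_{J^2}+y\mathbf 1\{y>\widehat y_1\}.$$
The three terms of $T^{\mathrm C}$ are safe for these three components. By sublinearity of $\psi$, the estimator $T^{\mathrm C}$ is safe. In view of Theorem 2(ii), only an upper bound on its mean is needed.

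Put $u_j=j/(J\lambda)$. Let $\Omega$ be the event that $|\widehat y_j/q_{1-u_j}-1|\le J^{-5}$ for all $j\le J^2$. By Lemma 3, $\mathbb P(\Omega^c)$ decays faster than any power of $n$, and $\mathbb E\widehat y_1^{\,2}$ grows at most polynomially. The conditional mean of $T^{\mathrm C}$ given the first $m$ observations is at most $(n\lambda+1)\widehat y_1+\lambda\mathbb E|Y|$. So $\mathbb E[T^{\mathrm C};\Omega^c]\to0$.

Now condition on the first $m$ observations and work on $\Omega$. Inverting $\mathcal H(\gamma)$ gives $\overline F(\widehat y_j)=u_j(1+O(J^{-5}))$. The last two terms of $T^{\mathrm C}$ have conditional means $O(\xi J^{-\gamma})$ and $O(\xi J^{\gamma-1})$, which are $o(\xi)$.

The variable $\pi(Y)$ gives mass $(1+O(J^{-3}))/(J\lambda)$ to each nonzero atom. For large $n$ this is less than the mass under $\widehat P$. The masses at zero differ by $O(1/(J\lambda))$. The likelihood ratio of the rounded sample with respect to $\widehat P^{\otimes n'}$ is thus at most $1+O(1/J)$.

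The value of the linear programme is at most $V_{n',\beta}(\widehat P)/(1-1/\lambda)$. To see this, take the positive part of a symmetric safe estimator, use Lemma 1(iii), and cap it at $n\lambda\widehat y_1$. The cap preserves (7), because one capped value already offsets $\sum_i\lambda y_i$.

Finally, $\widehat y_j\le(1+o(1))\,q_{1-(1+J^{-2})u_j}$ uniformly in $j$. So $\widehat P$ is stochastically dominated by the law of $(1+o(1))Y_+$. Apply Lemma 2, and then Theorem 2(ii) to $Y_+$ with sample size $n'\sim n$. The expectile of $Y_+$ is equivalent to $\xi$ by (6), so $V_{n',\beta}(\widehat P)\le(\kappa(\gamma,c)+o(1))\xi$. □

### A.4 Inside the sample

Throughout this subsection $\lambda\to\infty$ and $c_n\to\infty$. The function $s$ satisfies
$$s'=\frac{s^a}{s^a+a-1},\qquad s''=\frac{a(a-1)s^{2a-1}}{(s^a+a-1)^3}.$$
So $s'$ increases from $0$ to $1$, with $s'(0)=\gamma$ and $s''(0)=\gamma(1-\gamma)$. Both $s''$ and $s'''$ are bounded. Consequently $\phi$ is convex, $\phi(u)\asymp\min(u^2,|u|)$, $|u\phi'(u)|\le K\phi(u)$, and
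$$|s'(z+u+v)-s'(z+u)-s'(z+v)+s'(z)|\le K|u|\min(|v|,1).\tag{11}$$
Put $X_i=\psi(Y_i-\xi)/(n\xi)$, which is centred, and $Z_j=X_1+\dots+X_j$.

**Lemma 4.** *Under $\mathcal R(\gamma)$, one has $n\mathbb E|X_1|\to2$, $\max_{j\le n}\mathbb E|Z_j|\to0$, and $\max_{i\le n}|X_i|\to0$ in probability. Moreover*
$$b_n\to0,\qquad 1/c_n=O(b_n),\qquad\mathbb E\phi(Z_{n-1})\sim\mathbb E\phi(Z_n)\sim b_n .$$

*Proof.* First, $n\mathbb E|X_1|=2\mathbb E(\xi-Y)_+/\xi\to2$. For $\varepsilon>0$,
$$n\mathbb E[|X_1|;|X_1|>\varepsilon]\le\frac\lambda\xi\mathbb E[Y;Y>\varepsilon c_n\xi]+\frac1\xi\mathbb E[\xi-Y;\ \xi-Y>\varepsilon n\xi].$$
This tends to $0$ by (6) and the integrability of $Y$. Also $n\mathbb E[X_1^2;|X_1|\le\varepsilon]\le K\varepsilon$. Truncation at $\varepsilon$ gives the claims on $Z_j$ and $\max|X_i|$, as well as $b_n\to0$. Next, $b_n\ge n\overline F(2\xi)\phi(1/c_n)\asymp1/c_n$.

As $X_j$ is centred and independent of $Z_{j-1}$,
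$$\mathbb E\phi(Z_j)-\mathbb E\phi(Z_{j-1})=\mathbb E\int_0^{X_j}\{s'(Z_{j-1}+v)-s'(Z_{j-1})\}\,dv .$$
By (11), this differs from $\mathbb E\phi(X_j)$ by at most $K\,\mathbb E|Z_{j-1}|\,\mathbb E\phi(X_j)$. Sum over $j$. □

**Lemma 5.** *Assume $\mathcal V(\gamma)$. For integrable $T$ put $R_T=-\Psi(T)/\xi$. Then, uniformly in $T$,*
$$\mathbb ET/\xi-1=(\gamma+o(1))\,\mathbb ER_T+(1+o(1))\,\mathbb E\phi(R_T).$$

*Proof.* Let $s_n$ be the inverse of $x\mapsto-\Psi(x\xi)/\xi$, so that $T/\xi=s_n(R_T)$. Its right derivative $s_n'=1/w(\xi s_n)$ is nondecreasing with values in $(0,1]$. By (6) it converges pointwise to the continuous distribution function $s'$, and hence uniformly on $\mathbb R$.

By the von Mises condition, $s_n''=(\lambda-1)\xi f(\xi s_n)(s_n')^3$ converges to $s''>0$ uniformly near $0$. These two facts show that
$$\frac{s_n'(u)-s_n'(0)}{\phi'(u)}\to1\quad\text{uniformly in }u\ne0 .$$
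Integration gives $s_n(u)-1-s_n'(0)u=(1+o(1))\phi(u)$ uniformly on $\mathbb R$. □

*Proof of Theorem 2(iii).* The constant pilot $\xi$ gives $T[\xi]=\xi+\xi(Z_n)_+$. So $\mathcal B_n\to0$ by Lemma 4. Assume now $\mathcal V(\gamma)$. The bound $\mathcal B_n\le(1+o(1))b_n$ is established in the proof of Theorem 4(iii) below.

**Lower bound.** Let $T$ be safe. We may assume $\mathbb ET/\xi-1\le2b_n$. Write $R=R_T$. By (2), $\mathbb ER\ge0$, so Lemma 5 gives
$$\mathbb ET/\xi-1=(1+o(1))\,(\mathbb Es(R)-1)\tag{12}$$
and $\mathbb E\phi(R)\to0$. Since $w\ge1$, we have $\mathbb E|T/\xi-1|\le\mathbb E|R|\to0$.

Apply Lemma 1(ii) with $\ell=s'(Z_{n+1})$. Put $\Delta=s'(Z_{n+1})-s'(Z_n)$, so that $|\Delta|\le K|X_{n+1}|$. As $\psi$ is $\lambda$-Lipschitz,
$$\mathbb E[s'(Z_n)R]\ge\frac{\mathbb E[\Delta\,\psi(Y_{n+1}-T)]}{\xi}\ge n\mathbb E[\Delta X_{n+1}]-K\lambda\,\mathbb E|X_{n+1}|\;\mathbb E|T/\xi-1| .$$
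The last term is $o(1/c_n)$, and hence $o(b_n)$. By symmetry,
$$\mathbb E[s'(Z_n)Z_n]=n\,\mathbb E\big[\{s'(Z_{n-1}+X_{n+1})-s'(Z_{n-1})\}X_{n+1}\big].$$
By (11), this differs from $n\mathbb E[\Delta X_{n+1}]$ by at most $Kb_n\mathbb E|X_n|=o(b_n)$. The convexity of $s$ now gives
$$\mathbb Es(R)\ge\mathbb Es(Z_n)+\mathbb E[s'(Z_n)(R-Z_n)]\ge1+\mathbb E\phi(Z_n)-o(b_n).$$
Together with (12) and Lemma 4, this proves $\mathcal B_n\ge(1-o(1))b_n$.

**Evaluation of $b_n$.** Since $\mathbb EY_-^2<\infty$, the negative values of $X_1$ contribute $O(1/n)=o(b_n)$. Hence
$$b_n\sim n\int_0^\infty\phi'(u)\,\overline F\big(\xi(1+c_nu)\big)\,du .$$
Potter's bounds justify dominated convergence in both of the following cases. If $a>2$, the substitution $v=c_nu$ gives
$$c_nb_n\to(a-1)\gamma(1-\gamma)\int_0^\infty v(1+v)^{-a}\,dv=\frac{\gamma^2(1-\gamma)}{1-2\gamma}.$$
If $1<a<2$, the substitution $u=x-x^{1-a}$ gives
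$$\frac{b_n}{n\overline F(c_n\xi)}\to\int_0^\infty\phi'(u)u^{-a}\,du=(1-\gamma)\int_1^\infty x^{-a}(1-x^{-a})^{1-a}\,dx .$$
The last expression equals $\gamma(1-\gamma)\mathrm B(1-\gamma,2-a)$. □

The final proof uses the empirical slope $\widehat w=1+(\lambda-1)\widehat{\overline F}$ of the $n$-sample. Put
$$Q=\sup_t\frac{w(t)}{\widehat w(t)},\qquad W=1+\frac1{n\xi}\sum_{i=1}^n\{|Y_i|+\lambda(Y_i-\xi)_+\}.$$

**Lemma 6.** *Assume $\mathcal V(\gamma)$. The event $\Omega=\{\sup_t|\widehat w(t)/w(t)-1|\le c_n^{-1/4}\}$ satisfies $\mathbb P(\Omega^c)=O(e^{-\sqrt{c_n}/K})$. Moreover, $W$ and $QW$ are bounded in $L^p$ for some $p>1$.*

*Proof.* Put $\varepsilon=c_n^{-1/4}$ and $v_j=\min(j\varepsilon/(4\lambda),1)$. By Bernstein's inequality, the empirical distribution function of the $U_i$ at $v_j$ is within $\varepsilon(v_j+1/\lambda)/4$ of $v_j$, except with probability at most $2\exp(-n\varepsilon^2(v_j+1/\lambda)/K)$. These probabilities sum to $O(e^{-\sqrt{c_n}/K})$ over the distinct $v_j$. Monotonicity between grid points gives the first claim.

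For $c_n\ge1$ we have $Q\le2+\max_{j\le n}nU_{j,n}/j$. Chernoff's bound gives $\mathbb P(nU_{j,n}>xj)\le e^{-xj/8}$ for $x\ge2$. So all moments of $Q$ are bounded.

Take $1<p<\min(2,a)$, so that $\mathbb E|Y|^p<\infty$. For independent centred variables, $\mathbb E|\sum D_i|^p\le2\sum\mathbb E|D_i|^p$ (von Bahr and Esseen, 1965). The $p$th absolute central moment of $\sum_i(Y_i-\xi)_+/(c_n\xi)$ is therefore $O(c_n^{1-p})$, and its mean tends to $1$. Thus $W$ is bounded in $L^p$. Hölder's inequality bounds $QW$ in $L^{p'}$ for $1<p'<p$. □

*Proof of Theorem 4(iii).* Safety is Proposition 1, and the lower bound was proved above. We show that $\mathbb E\,T[G^{\mathrm I}]/\xi-1\le(1+o(1))b_n$. Take $n$ so large that $\lambda\ge2$ and $c_n\ge2$.

Let $e$ be the expectile of the $n$-sample. Let $e_i$, $\widehat w_i$ and $\gamma_i$ be the expectile, the empirical slope and the value of $\widehat\gamma^{\mathrm E}$ for $Y_{-i}$. Write $G^{\mathrm I}(Y_{-i})=e_i+d_i$. The definitions give
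$$1-\frac1{c_n}\le\frac{(n-1)\widehat w_i}{n\widehat w}\le1,\qquad\frac{\lambda-1}{\lambda+1}\le\gamma_i\widehat w_i(e_i)\le1,\qquad(n-1)\int_{e_i}^e\widehat w_i=\psi(Y_i-e).\tag{13}$$
In particular, $Y_i>e_i$ if and only if $Y_i>e$, and in that case $e_i<e$.

We also have $e-\overline Y=(\lambda-1)n^{-1}\sum_i(Y_i-e)_+$. Considering $e\ge\xi$ and $e<\xi$ separately gives $0\le e-\overline Y\le\xi W$. The same argument applies to $Y_{-i}$. Hence
$$\frac1n\sum_i|\psi(Y_i-e)|\le4\xi W,\qquad0\le d_i\le2\gamma_i\xi W/c_n.\tag{14}$$

**Step 1: $\mathbb E|L|=o(\xi/c_n)$.** Write $L=L_1-L_2$, where
$$L_1=\frac1n\sum_i\{\psi(Y_i-e_i)-\psi(Y_i-e)\},\qquad L_2=\frac1n\sum_i\{\psi(Y_i-e_i)-\psi(Y_i-e_i-d_i)\}.$$
By (13), $|e-e_i|\le|\psi(Y_i-e)|/(n-1)$. So (14) gives $|L_1|\le8\xi W/c_n$. If $Y_i>e$, then $\gamma_i\le1/\widehat w_i(e)\le2/\widehat w(e)$. Therefore
$$0\le L_2\le\frac1n\sum_id_i\big(1+(\lambda-1)\mathbf 1\{Y_i>e\}\big)\le6\xi W/c_n .$$
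By Lemma 6, $c_nL/\xi$ is uniformly integrable. It suffices to show that it tends to $0$ in probability.

We have $|e-\xi|\le\xi|Z_n|$ and $|e-e_i|\le2\xi|X_i|+2|e-\xi|/c_n$. By Lemma 4 and (14), there is a sequence $\delta_n\to0$ such that $e$ and all the $e_i$ and $e_i+d_i$ lie in $I=[\xi(1-\delta_n),\xi(1+\delta_n)]$ with probability tending to one.

By (6), Lemma 6 and (13), the slopes $\widehat w$ and $\widehat w_i$ tend to $1/\gamma$ in probability, uniformly on $I$ and in $i$. The leave-one-out sample means are uniformly $O_{\mathbb P}(1)$. Hence, uniformly in $i$,
$$e-e_i=(\gamma+o_{\mathbb P}(1))\frac{\psi(Y_i-e)}{n},\qquad d_i=(\gamma^2+o_{\mathbb P}(1))\frac{\xi}{c_n}.$$

In $L_1$, the observations below $I$ contribute $O_{\mathbb P}(\xi/n)$. The $o_{\mathbb P}(c_n)$ observations in $I$ contribute $o_{\mathbb P}(\xi/c_n)$. The observations above $I$ contribute
$$(\gamma+o_{\mathbb P}(1))\frac{\lambda^2}{n^2}\sum_i(Y_i-e)_++o_{\mathbb P}(\xi/c_n)=(\gamma+o_{\mathbb P}(1))\frac{\xi}{c_n}.$$
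In $L_2$, the average of the slopes multiplying the $d_i$ lies between the values of $\widehat w$ at the endpoints of $I$. So $L_2=(\gamma+o_{\mathbb P}(1))\xi/c_n$ as well. The leading terms cancel, which proves Step 1.

**Step 2: conclusion.** Let $G=e_n+d_n$. Since $\mathbb ER_G=-\mathbb EL/\xi$, Step 1 and Lemma 5 give
$$\mathbb E\,T[G^{\mathrm I}]/\xi-1=(1+o(1))\,\mathbb E\phi(R_G)+o(1/c_n).$$
Now $\xi R_G=\int_\xi^{e_n+d_n}w$, while $n\xi Z_{n-1}=(n-1)\int_\xi^{e_n}\widehat w_n$. By (13) and (14),
$$R_G=\theta Z_{n-1}+\zeta,\qquad0\le\theta\le\frac{Q}{1-1/c_n},\qquad0\le\zeta\le\frac{4QW}{c_n}.$$

Fix $\varepsilon\in(0,1/2)$. By convexity,
$$\phi(R_G)\le\phi\big(\theta Z_{n-1}/(1-\varepsilon)\big)+\phi(\zeta/\varepsilon).$$
The second term has mean $o(1/c_n)$, because $\phi(u)\le K\min(u^2,|u|)$ and $QW$ is uniformly integrable.

On $\Omega^c$, the first term is at most $KQW$, since $|Z_{n-1}|\le W$. By Lemma 6 and Hölder's inequality, this contributes $o(1/c_n)$. On $\Omega$ we have $\theta\le1+o(1)$. The inequality $|u\phi'(u)|\le K\phi(u)$ then bounds the first term by $(1+K\varepsilon+o(1))\phi(Z_{n-1})$.

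Lemma 4 gives $\mathbb E\phi(R_G)\le(1+K\varepsilon+o(1))b_n$. Letting $\varepsilon\downarrow0$ completes the proof. □
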